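# Sharp Length Bounds for Inference on Multiple Treatments with Possibly Invalid Instruments in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $d$ treatments and $p$ instruments in general position, the generalized majority rule identifies the causal effects when more than $(p+d-1)/2$ instruments are valid. Mei, Fan and Guo (2026) give a sampling confidence interval of length $O(n^{-1/2})$ under this rule. We find the exact order in $p$ of the constant in this bound, both for their interval and for the best possible one. Our setting is a Gaussian model with fixed $d\ge2$ and independent strong instruments whose relevance directions are drawn from a bounded density. Lengths are worst case over the violations, and $n\to\infty$ first. When at least a tenth of the instruments may be invalid, we determine the optimal constant at every majority margin. At the smallest margin it is of order $p^d$, whereas the known single-treatment benchmark is $\sqrt{\log p}$. In the limit of many resamples, the sampling interval is longer than optimal by a factor of order between $p^d\sqrt{\log p}$ and $p^d\log p$ throughout this range. We also prove a lower bound for every relevance matrix in general position with bounded rows, and show that it is sharp for two treatments.

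## 1 Introduction

An instrumental variable (IV) is invalid if it affects the outcome directly or is correlated with an unmeasured confounder. When the invalid IVs are unknown, identification usually rests on a vote. With $d$ treatments, each of the $p$ IVs votes for a hyperplane of effects. Suppose that any $d$ IVs determine a unique effect. Then the true effect wins whenever more than $(p+d-1)/2$ IVs are valid (Liang et al., 2022). This is the least restrictive case of the *generalized majority rule* of Mei, Fan and Guo (2026), henceforth MFG.

Under this rule, MFG construct a *sampling confidence interval* (SCI) that is robust to errors in IV selection. Their Theorem 3 bounds its length by a constant times $n^{-1/2}$, with $p$ held fixed. The rate in $n$ cannot be improved, so any room for improvement lies in the constant. This paper asks how large the constant must be and how large it is for the SCI.

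We work in a Gaussian model with independent strong IVs and fixed $d\ge2$. Unless stated otherwise, the directions of the first-stage coefficients are random, and results hold with high probability over them.

### 1.1 Optimal Length under the Generalized Majority Rule

Suppose that an interval must cover the effect when up to $s_0$ IVs are invalid, and that its worst-case length is assessed when up to $s\le s_0$ are invalid. The *margin*
$$k=p-s_0-s$$
is the number of voters that the true effect and a rival must share. The generalized majority rule guarantees $k\ge d$. For $s\ge p/10$, Theorem 1 shows that the optimal length has exact order
$$\frac1{\sqrt n}\Big(\frac pk\Big)^{k/(k-d+1)}\frac{\nu}{\sqrt{\log(1+k\nu^2)}},\qquad \nu=\min\Big\{1,\frac{k}{\log p}\Big\}.\tag{1}$$

The power of $p/k$ arises because the shared voters can be the $k$ IVs that are closest to being rank deficient. With one treatment and strong IVs, this cannot happen. The last factor measures what can still be learned from those voters when some of them are only locally invalid. It changes form at $k\approx(\log p)^{2/3}$ and at $k\approx\log p$.

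Theorem 2 shows that a better arrangement of bounded first-stage coefficients does not remove the difficulty. For all but at most one treatment, the length is at least of order $p/\{k\sqrt{n\log(1+k)}\}$.

### 1.2 Length of the Sampling Confidence Interval

Let the number of resamples tend to infinity first, as in the theorems of MFG. Theorem 3 shows that, for every $s\ge1$ allowed by the rule, the worst-case length of the SCI has exact order
$$\frac1{\sqrt n}\Big(\frac pk\Big)^{k/(k-d+1)}s\,p^{d-1}\sqrt{\log p}.\tag{2}$$
When $s\ge p/10$, the SCI can therefore be shortened by a factor $p^d$, up to logarithms, and by no more. The loss occurs because the SCI lets every set of $d$ IVs judge the validity of the others. The worst such set has standard errors of order $p^d/\sqrt n$, so it accepts violations of that size.

### 1.3 Additional Related Literature

Kang et al. (2022) and Guo (2023) construct robust intervals for a single treatment.

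The closest optimality result is that of Kotekal and Gao (2024) for a Gaussian location model with mean-shift outliers. That model corresponds to $d=1$ with equally strong IVs. Their minimax estimation error is of order $\sqrt{\log(ep/k^2)}$ for $k<\sqrt p$, and it vanishes exactly when $k\gg\sqrt p$. In contrast, the constant in (1) vanishes exactly when $k\gg p/\sqrt{\log p}$. Wang, Chai and Gao (2026) study adaptive intervals for the same location problem. Diakonikolas et al. (2026) give minimax rates for regression when a small fraction of the responses is contaminated.

Shmalo (2026), Häggblom (2026) and Wen, Häggblom and Yang (2026) study the worst row submatrix of a random matrix when $p$ is proportional to $d\to\infty$. The exponent $1/(k-d+1)$ appears on a logarithmic scale in the last of these papers. Our two geometric lemmas use the same first- and second-moment strategy as that literature. We need them for fixed $d$, up to constant factors, and for all subset sizes.

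Several tools are borrowed. The two-class criterion for length follows Cai and Low (2004). Our lower bound matches moments by duality, as in Lepski et al. (1999) and Carpentier et al. (2021). Our upper bound combines trigonometric statistics (Jin and Cai, 2007; Kotekal and Gao, 2024), pairwise testing (Birgé, 1983), and the standard device of splitting a Gaussian vector with added noise.

**Structure.** Section 2 gives the model and the geometry of the first stage. Section 3 constructs the new interval. Section 4 states the length results, and Section 5 concludes. All proofs are in the supplement.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_0$ for the number of nonzero entries. The $m$-th smallest absolute entry of $t$ is $|t|_{(m)}$, and $\Upsilon_A$ is the submatrix with rows in $A$. The length ${\rm Len}$ of a set is its diameter. An unstarred $\pi$ is the circle constant.

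We fix $\alpha\in(0,1/3)$, $\alpha_0\in(0,\alpha)$ and $\eta\in(0,1)$. Positive constants $c,C$ may change from line to line. These constants, those in $\asymp$, and the meaning of "large $p$" depend only on $d,\alpha,\alpha_0,\eta$ and on $\kappa,\Omega$ below.

## 2 The Model and the Length Constant

We observe $Y\in\mathbb R^n$, $D\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times p}$, where $d\ge2$ and
$$Y=Z(\Upsilon\beta^*+\pi^*)+e,\qquad D=Z\Upsilon+\varepsilon.\tag{3}$$
The rows of $Z$ are i.i.d. $N(0,I_p)$. The rows of $(e,\varepsilon)$ are i.i.d. $N(0,\Omega)$ and independent of $Z$, with $\Omega$ positive definite. Since $Y=D\beta^*+Z\pi^*+(e-\varepsilon\beta^*)$, this is a Gaussian case of the model of MFG without covariates.

IV $i$ is valid if $\pi_i^*=0$. The rows of the relevance matrix $\Upsilon$ are $a_1^\top,\dots,a_p^\top$. The matrix is in *general position* if any $d$ rows are linearly independent. Let
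$$\Theta(s)=\{(\beta^*,\pi^*):\|\beta^*\|\le1,\ \|\pi^*\|_0\le s\},\qquad s\le s_0\le (p-d)/2 .$$
The bound on $s_0$ is the generalized majority rule.

A sequence $\mathcal C=(\mathcal C_n)$ of possibly randomized confidence sets for $\beta_j^*$ is *honest* if, for every $\Omega$ and every $\Upsilon$ in general position,
$$\liminf_{n\to\infty}\inf_{\Theta(s_0)}\Pr\{\beta^*_j\in\mathcal C_n\}\ge1-\alpha .$$
Its *length constant* at a given $(\Upsilon,\Omega)$ is
$$L(\mathcal C)=\inf\Big\{\ell:\ \liminf_{n\to\infty}\inf_{\Theta(s)}\Pr\{\sqrt n\,{\rm Len}(\mathcal C_n)\le\ell\}\ge1-\alpha\Big\}.\tag{4}$$
Let $L_j^*$ be the infimum of $L(\mathcal C)$ over honest sequences for $\beta^*_j$. Procedures are not told $\Upsilon$ or $\Omega$. The least favorable $\pi^*$ may depend on $\Upsilon$ and $n$.

### 2.1 Geometry of the Relevance Matrix

**Assumption 1.** We have $a_i=r_iU_i$, where the $r_i\in[1/\kappa,1]$ are nonrandom. The $U_i$ are i.i.d. unit vectors with density at most $\kappa$ with respect to the uniform distribution on the sphere.

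Under Assumption 1 every IV is strong, and $\Upsilon$ is almost surely in general position. To quantify general position, we use one of two *profiles*, defined for $m\in[d,p]$:
$$\text{(R)}\quad\delta_m=(m/p)^{m/(m-d+1)},\ \ \nu=\min\{1,k/\log p\};\qquad\quad\text{(E)}\quad\delta_m=m/p,\ \ \nu=1 .$$
Profile (R) describes random directions and is the default. Profile (E) describes equally spaced directions in the plane. We call $\Upsilon$ *$c_1$-spread* if $\max_i\|a_i\|\le1/c_1$ and
$$\sum_{i\in A}|a_i^\top h|\ge c_1|A|\,\delta_{|A|}\,\|h\|\qquad\text{for all }h\in\mathbb R^d\text{ and }|A|\ge d.\tag{5}$$

**Lemma 1.** *Under Assumption 1 there is a constant $c_1>0$ such that $\Upsilon$ is $c_1$-spread with probability at least $1-\eta$.*

**Lemma 2.** *Suppose that Assumption 1 holds, $p$ is large and $d\le m\le p/10$. Fix $\lfloor p/2\rfloor$ of the rows and a Borel set $E$ with $\Pr\{U_1\in E\}\ge1/2$. With probability at least $1-\eta$, there is a unit vector $u$ with $|u_1|\ge c$ such that $m$ of these rows satisfy $U_i\in E$ and $|a_i^\top u|\le C\delta_m$. The constants do not depend on $E$.*

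Thus the thinnest central slab containing $m$ rows has width of order $\delta_m$. Starting from $m=k$, about $k\nu$ rows can be added before this width grows by a constant factor. This is how $\nu$ enters (1). We write
$$\tau=\tau(k,\nu)=\frac{\nu}{\sqrt{\log(1+k\nu^2)}},\qquad \rho=\frac{\tau}{\delta_k}.$$

## 3 Robust Inference by Pairwise Contests

### 3.1 Known Relevance Matrix

First suppose that $\Upsilon$ is known and that we observe
$$y\sim N(\theta,I_p),\qquad\theta=\Upsilon b^*+\mu,\qquad\|\mu\|_0\le s_0.\tag{6}$$
Draw $\xi\sim N(0,I_p)$. Then $y'=y+\xi$ and $y''=y-\xi$ are independent $N(\theta,2I_p)$ vectors. We use $y'$ to list candidate effects and $y''$ to compare them. The tuning constants $C_1,K_1,K$ are fixed in the proof of Proposition 2.

**Step 1: Voting and Listing.** With $\lambda=3\sqrt{\log p}$, set
$$A(b)=\{i:|y_i'-a_i^\top b|\le\lambda\},\qquad\mathcal B=\{b:|A(b)|\ge p-s_0\}.$$
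If $\Upsilon$ is not $c_1$-spread, report $\mathcal B$. Otherwise there are three cases.

- If $k>\log^4p$, let the list $\mathcal L$ be a maximal $p^{-1/2}$-separated subset of $\mathcal B$.
- If $k\le\log^4p$ and $\mathcal B$ has diameter at most $p^{3/4}$, report $\mathcal B$.
- In the remaining case, choose $b^1,b^2\in\mathcal B$ more than $p^{3/4}$ apart. Let $\mathcal L$ consist of the least squares fits of $y'$ on $\Upsilon$ over $A(b^1)$ and over $A(b^2)$.

**Step 2: Contests.** For each ordered pair $b,b'\in\mathcal L$ with $\|b'-b\|\ge K\rho$, let $t=\Upsilon(b'-b)$ and
$$x=\begin{cases}2\pi/\sqrt{\log(1+k\nu^2)},&k\nu^2\ge K_1,\\ \max\{\pi,|t|_{(k)}\},&k\nu^2<K_1,\end{cases}\qquad\omega_i=\frac{\pi\,{\rm sgn}(t_i)}{\max\{x,|t_i|\}},\qquad G=k-\sum_{i=1}^p\Big(1-\frac{|t_i|}x\Big)_+.\tag{7}$$
We say that $b'$ *eliminates* $b$ if
$$F:=\frac12\sum_{i=1}^p\Big[e^{\omega_i^2}\sin\{\omega_i(y_i''-a_i^\top b-t_i/2)\}+\sin(\omega_it_i/2)\Big]>s_0+\frac G2 .$$
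The mean of $F$ never exceeds the number of IVs that are invalid under $b$. Each IV has its own frequency, chosen to make this mean large when $b'$ is correct.

**Step 3: Aggregation.** Report the union of the closed balls of radius $C_1/\sqrt p$ around the candidates that are never eliminated.

We write $\mathcal R$ for the reported set.

### 3.2 Estimated Relevance Matrix

In model (3), split the sample in half. From the first half, compute the ordinary least squares (OLS) coefficients $\widetilde\Gamma,\widetilde\Upsilon$ of $Y,D$ on $Z$ and the residual covariance $\widetilde\Omega$. Let $\widetilde\beta$ minimize $|\widetilde\Gamma-\widetilde\Upsilon\beta|_{(p-s_0)}$ over $\|\beta\|\le1$. Put $\widetilde\sigma^2=(1,-\widetilde\beta^\top)\widetilde\Omega(1,-\widetilde\beta^\top)^\top$.

From the second half, of size $n'$, compute the OLS coefficients $\widehat\Gamma,\widehat\Upsilon$. Apply Steps 1–3 to
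$$y=\sqrt{n'}\,(\widehat\Gamma-\widehat\Upsilon\widetilde\beta)/\widetilde\sigma$$
with the matrix $\widetilde\Upsilon$. Our interval for $\beta_j^*$ is the convex hull of the $j$-th coordinates of $\widetilde\beta+\widetilde\sigma\mathcal R/\sqrt{n'}$. It is tuned to one value of $s$, but its coverage holds on all of $\Theta(s_0)$.

## 4 Theoretical Results on Interval Length

### 4.1 The Optimal Length

The first proposition turns any thin slab into a lower bound. It does not use Assumption 1.

**Proposition 1.** *Let $\Upsilon$ be in general position, $p/10\le s\le s_0\le(p-d)/2$ and $\nu\in(0,1]$. Suppose that a unit vector $u$ satisfies $|a_i^\top u|\le x$ for at least $k+2\lfloor k\nu/8\rfloor$ rows. Then $L_j^*\ge c\,|u_j|\,\tau(k,\nu)/x$ for every $j$.*

The second proposition justifies the procedure in Section 3.1.

**Proposition 2.** *Consider (6) with $s\le s_0\le(p-d)/2$, either profile, and $p$ large. There are tuning constants such that:*

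*(a) for every $\Upsilon$, $\Pr\{b^*\in\mathcal R\}\ge1-\alpha/2$;*

*(b) if $\Upsilon$ is $c_1$-spread and $\|\mu\|_0\le s$, then $\Pr\{{\rm Len}(\mathcal R)\le C\rho\}\ge1-\alpha/2$.*

*Here the constants and the lower bound on $p$ depend only on $d,\alpha,c_1$.*

Together they give the main result.

**Theorem 1 (Optimal Length).** *Suppose that Assumption 1 holds, $p$ is large, and $p/10\le s\le s_0\le(p-d)/2$. With probability at least $1-\eta$ over $\Upsilon$,*
$$L_1^*\asymp\Big(\frac pk\Big)^{k/(k-d+1)}\frac{\nu}{\sqrt{\log(1+k\nu^2)}},\qquad\nu=\min\Big\{1,\frac k{\log p}\Big\}.$$
*The interval in Section 3.2 is honest and attains this order.*

The formula has three regimes.

| Margin | Order of $L_1^*$ |
|---|---|
| $d\le k\le(\log p)^{2/3}$ | $p^{k/(k-d+1)}\,k^{-3/2}$ |
| $(\log p)^{2/3}\le k\le\log p$ | $p^{k/(k-d+1)}\big/\big\{\log p\,\sqrt{\log(1+k^3/\log^2p)}\big\}$ |
| $k\ge\log p$ | $p\big/\big\{k\sqrt{\log k}\big\}$ |

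For example, take $d=2$, $p$ even and $s=s_0$. The constant is of order $p^2$ when $p/2+1$ IVs are assumed valid. It falls to $p^{4/3}$ with one more valid IV, and to $p^{6/5}$ with two more.

**Remark 1.** The lower bound also holds in finite samples, even if $\Upsilon$ and $\Omega$ are known. In the setting of Theorem 1 with $n\ge25p$, no set with coverage $1-\alpha$ on $\Theta(s_0)$ has length below $c\min\{1,\rho/\sqrt n\}$ with probability $1-\alpha$ throughout $\Theta(s)$. At $k=d$, a uniformly short interval therefore requires $n\gg p^{2d}$.

We next drop the randomness of the first stage.

**Theorem 2 (Arbitrary Relevance Matrices).** *Let $p/10\le s\le s_0\le(p-d)/2$. For every $\Upsilon$ in general position with $\max_i\|a_i\|\le1$,*
$$L_j^*\ge\frac{c\,p}{k\sqrt{\log(1+k)}}\qquad\text{for all but at most one }j .$$
*For $d=2$ and large $p$, the rows $a_i=(\cos(\pi i/p),\sin(\pi i/p))^\top$ attain this order for both treatments.*

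By Theorem 1, random directions also attain this order, for every fixed $d$, once $k\ge\log p$.

### 4.2 The Sampling Confidence Interval

Section A recalls the SCI for $\beta_1^*$. Its majority screening corresponds to $s_0=\lfloor(p-d)/2\rfloor$. Following the order of limits in MFG, we define $L({\rm SCI})$ by (4), with the probability replaced by its lower limit as the number of resamples $M\to\infty$.

**Theorem 3 (Length of the SCI).** *Suppose that Assumption 1 holds, $p$ is large, and $1\le s\le s_0=\lfloor(p-d)/2\rfloor$. With probability at least $1-\eta$ over $\Upsilon$,*
$$L({\rm SCI})\asymp s\,p^{d-1}\sqrt{\log p}\,\Big(\frac pk\Big)^{k/(k-d+1)}.$$

For $s\ge p/10$, Theorems 1 and 3 give
$$\frac{L({\rm SCI})}{L_1^*}\asymp\frac{p^d\sqrt{\log p}}{\tau},\qquad\text{where}\quad\frac{c}{\sqrt{\log p}}\le\tau\le C .$$
For smaller $s$, monotonicity in $s$ gives $L_1^*\le C/\sqrt{\log p}$. In comparison, a single invalid IV already makes $L({\rm SCI})$ of order $p^{d-1}\sqrt{\log p}$.

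**Remark 2.** Theorem 3 is consistent with the results of MFG, whose constants may depend on $p$. It concerns the limit analyzed in their theorems. It makes no claim about their implementation with $M=1000$ and a data-driven threshold.

## 5 Conclusion

In the Gaussian model with several treatments, identification by a narrow majority carries a worst-case cost that is polynomial in the number of IVs. For random relevance directions and $s\ge p/10$, we determined the unavoidable cost up to constants, constructed an interval that attains it, and found the exact order of the additional cost paid by the SCI. The new interval is a theoretical construction, and its constants are not optimized. Correlated IVs, non-Gaussian errors, growing $d$, and the exact optimal order for $s<p/10$ are not treated here.

---

# Supplementary Materials

## A Omitted Formulas

We describe the SCI in model (3) with $\Upsilon$ in general position. The first-stage screening of MFG uses only $(Z,D)$. With probability tending to one, it keeps every IV and every set of $d$ IVs, so we omit it.

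Let $\widehat\Gamma,\widehat\Upsilon,\widehat\Omega$ be the full-sample OLS quantities, and let $\widehat a_i^\top$ be the rows of $\widehat\Upsilon$. The two-stage least squares (TSLS) estimator that treats the IVs in $V$ as valid is
$$\widehat\beta^V=(\widehat\Upsilon_V^\top W_V\widehat\Upsilon_V)^{-1}\widehat\Upsilon_V^\top W_V\widehat\Gamma_V,\qquad W_V=\big([(Z^\top Z/n)^{-1}]_{VV}\big)^{-1}=I+o_p(1).\tag{A1}$$
Its estimated covariance is $\widehat\sigma_V^2(\widehat\Upsilon_V^\top W_V\widehat\Upsilon_V)^{-1}/n$. With $R=\widehat\Gamma_V-\widehat\Upsilon_V\widehat\beta^V$, the residual variance is
$$\widehat\sigma_V^2=(1,-\widehat\beta^{V\top})\widehat\Omega(1,-\widehat\beta^{V\top})^\top+R^\top W_VR .\tag{A2}$$

For a set $H$ of size $d$ we have $R=0$. The validity statistic of $i\notin H$ is
$$T_i^H=\frac{\sqrt n\,(\widehat\Gamma_i-\widehat a_i^\top\widehat\beta^H)}{\widehat\sigma_H\,\{w_i^H+o_p(1)\}},\qquad w_i^H=\sqrt{1+\|\Upsilon_H^{-\top}a_i\|^2}.\tag{A3}$$
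The $o_p(1)$ terms depend only on $(Z,D)$, so they are uniform in $(\beta^*,\pi^*)$.

Let $z\asymp\sqrt{\log p}$ be the $1-\alpha_0/(2p)$ standard normal quantile. Let $\varrho=C_0(\log n/M)^{1/(2p)}$ for a fixed $C_0>0$. The SCI draws $M$ vectors $\xi\sim N(0,I_p)$ and keeps those with $\max_i|\xi_i|\le1.1z$. Each kept draw and each $H$ select the set
$$V=H\cup\{i\notin H:|T_i^H+\xi_i|\le\varrho\}.$$
This set is *retained* if $|V|>(p+d-1)/2$, that is, if $|V|\ge p-s_0$. The SCI is the union, over retained sets, of the TSLS intervals of level $1-\alpha+\alpha_0$.

## B Proofs

### B.1 Proofs of Section 2

We first record some elementary facts. Under profile (R),
$$\frac{\partial}{\partial m}\log\delta_m=\frac1{m-d+1}+\frac{(d-1)\log(p/m)}{(m-d+1)^2}\asymp\frac1m\Big(1+\frac{\log p}m\Big),$$
because $m/d\le m-d+1\le m$. Hence both profiles have the following properties.

- **(P1)** We have $p^{-d}\le\delta_m\le m/p$, and $\delta_m/m$ is nondecreasing. If $m\ge\log p$, then $\delta_m\ge cm/p$.
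- **(P2)** We have $\frac{\partial}{\partial m}\log\delta_m\asymp1/(k\nu)$ on $[k/2,2k]\cap[d,p]$.

Also $k^{-1/2}\le\tau\le C$. If $\Upsilon$ is $c_1$-spread and $p$ is large, then (5), (P1) and the Cauchy–Schwarz inequality give
$$\#\{i:|a_i^\top h|\le v\}\le\max\{\log p,\ Cpv/\|h\|\}\qquad(h\ne0,\ v>0),\tag{B1}$$
$$\lambda_{\min}(\Upsilon_A^\top\Upsilon_A)\ge cp\ \text{ if }|A|\ge p/2,\qquad\|\Upsilon_H^{-1}\|\le Cp^d\ \text{ if }|H|=d.\tag{B2}$$

Finally, for a unit vector $u$ and $x\le1$, the band $\{v:|v^\top u|\le x\}$ has uniform measure of order $x$ on the sphere.

**Proof of Lemma 1.** For a unit vector $u$ and every $x>0$, we have $\Pr\{|a_i^\top u|\le x\}\le Cx$. Therefore $\mathbb Ee^{-|a_i^\top u|/x}\le Cx$. For $|A|=m$, Markov's inequality gives
$$\Pr\Big\{\sum_{i\in A}|a_i^\top u|\le2mx\Big\}\le(Cx)^m .$$
Take $x=c_1\delta_m$ and an $x$-net of the sphere with at most $Cx^{-(d-1)}$ points. If (5) fails for a set of size $m$, then the displayed event occurs for that set at some net point. Since $\delta_m^{m-d+1}=(m/p)^m$, the probability of such a failure is at most
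$$Cx^{-(d-1)}(ep/m)^m(Cx)^m\le C^mc_1^{m-d+1}\le(C^dc_1)^{m-d+1}.$$
The sum over $m\ge d$ is at most $\eta$ when $c_1$ is small. ∎

**Proof of Lemma 2.** Put $N=\lfloor p/2\rfloor$ and $x=K_0\delta_m$ for a large constant $K_0$. The other constants in this proof do not depend on $K_0$. Since $r_i\le1$, it suffices to work with the $U_i$.

If $x\ge1$, take the first coordinate vector as $u$ and apply the law of large numbers. Assume now that $x<1$, and define
$$E_u=\{v\in E:|v^\top u|\le x\},\qquad q(u)=\Pr\{U_1\in E_u\}.$$
Then $q(u)\le Cx$. By Fubini's theorem, the average of $q$ over the sphere is at least $cx$. So there is a set $\mathcal U$ of measure at least $c$ on which $q(u)\ge cx$ and $|u_1|\ge c$.

*Case 1: $m\ge\log p$.* Fix $u\in\mathcal U$. By (P1), $Nq(u)\ge2m$ for large $K_0$. By Chebyshev's inequality, fewer than $m$ of the $U_i$ lie in $E_u$ with probability at most $2/m\le\eta$.

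*Case 2: $m<\log p$.* Let $u$ be uniform on $\mathcal U$, and let $T$ be a uniform $m$-subset of the $N$ rows. Define the following function of the $U_i$:
$$X=\mathbb E_{u,T}\Big[q(u)^{-m}\prod_{i\in T}\mathbf 1\{U_i\in E_u\}\Big].$$
Then $\mathbb EX=1$, and $X>0$ implies the conclusion. For an independent copy $(u',T')$ and $J=|T\cap T'|$,
$$\mathbb EX^2=\mathbb E\Big[\Big(\frac{\Pr\{U_1\in E_u\cap E_{u'}\}}{q(u)q(u')}\Big)^J\Big].$$

Let $w$ be the sine of the angle between $u$ and $u'$. Inside the unit ball, the cone over $E_u\cap E_{u'}$ lies in two slabs of width $2x$, so its volume is at most $Cx^2/w$. The ratio in the display is therefore at most $C\min\{1/x,1/w\}$. Since $\Pr\{w\le v\}\le Cv^{d-1}$, integrating the tail gives
$$\mathbb E\min\{1/x,1/w\}^j\le\begin{cases}C\log(e/x),&1\le j<d,\\ Cx^{-(j-d+1)},&j\ge d.\end{cases}$$

The variable $J$ is independent of $w$, and $\Pr\{J=j\}\le\binom mj(3m/p)^j$. The term $j=0$ contributes at most 1 to $\mathbb EX^2$. The terms $1\le j<d$ contribute $O(\log^3p/p)$. For $j\ge d$, the bound $\log(p/m)\ge m/2$ gives
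$$(m/p)^j\,\delta_m^{-(j-d+1)}=(m/p)^{(d-1)(m-j)/(m-d+1)}\le e^{-(m-j)/2}.$$
Also $K_0^{-(j-d+1)}\le K_0^{-j/d}$. With $\gamma=CK_0^{-1/d}\le1/3$, these terms contribute at most
$$\sum_{j\ge d}\binom mj\gamma^je^{-(m-j)/2}\le3\gamma\,(1/3+e^{-1/2})^m\le3\gamma .$$
Hence $\Pr\{X=0\}\le{\rm Var}(X)\le\eta$ for large $K_0$ and $p$. ∎

### B.2 Proofs of Section 4.1

**Proof of Proposition 1.** Let $q=\lfloor k\nu/8\rfloor$. Since $k\le4p/5$, we have $q\le s$. Let $A$ consist of $m=k+2q\le2k$ rows with $|a_i^\top u|\le x$. For a small constant $c_0$, put $h=c_0\tau u/x$ and $t=\Upsilon h$. Then $|t_i|\le c_0\tau$ on $A$.

*Two priors.* We construct priors $\Pi_0,\Pi_1$ on $\theta$ in (6), paired with $b^*=0$ and $b^*=h$ respectively. Split the complement of $A$ into sets $B_0,B_1$ of sizes $s-q$ and $s_0-q$. Under both priors, set $\theta_i=t_i$ on $B_0$ and $\theta_i=0$ on $B_1$. Outside $A$, at most $s-q$ IVs are then invalid under $\Pi_0$, and at most $s_0-q$ under $\Pi_1$.

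Suppose first that $k\nu^2\le1$. Set $\theta_A=0$ under $\Pi_0$ and $\theta_A=t_A$ under $\Pi_1$. Then $\|t_A\|^2\le2kc_0^2\tau^2\le Cc_0^2$.

Suppose next that $k\nu^2>1$. Put
$$N=\lceil\log(1+k\nu^2)\rceil,\qquad B=\sqrt N/3,\qquad\gamma=5c_0\nu\le1/2 .$$
Since $N\le2\log(1+k\nu^2)$, each $i\in A$ satisfies $|t_i|/B\le N|t_i|/B\le\gamma$.

For a polynomial $P$ of degree at most $N$, Bernstein's inequality states that $|P'(v)|\le N(B^2-v^2)^{-1/2}\sup_{[-B,B]}|P|$ for $|v|<B$. It follows that
$$|P(t_i)-P(0)|\le2\gamma\sup_{[-B,B]}|P| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $[-B,B]$ of total variation at most $2\gamma$ such that $\int P\,d\zeta=P(t_i)-P(0)$ for all such $P$. Taking $P=1$ shows that $\zeta^+$ and $\zeta^-$ have the same mass $\gamma_i\le\gamma$.

Write $\Delta_v$ for the point mass at $v$. Under the two priors, draw the coordinates $\theta_i$, $i\in A$, independently from
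$$Q_0=\frac{\Delta_0+\zeta^+}{1+\gamma_i}\qquad\text{and}\qquad Q_1=\frac{\Delta_{t_i}+\zeta^-}{1+\gamma_i},$$
respectively. By Markov's inequality, under either prior more than $q$ IVs in $A$ are invalid with probability at most $m\gamma/(q+1)\le80c_0$.

The $l$-th moment $M_l$ of $\Delta_{t_i}-\Delta_0-\zeta$ vanishes for $l\le N$, and $|M_l|\le3\gamma B^l$ otherwise. Let $\phi$ be the standard normal density. Since $Q_0*\phi\ge\phi/(1+\gamma_i)$, the Hermite expansion gives
$$\chi^2(Q_1*\phi\,\|\,Q_0*\phi)\le\sum_{l>N}\frac{M_l^2}{l!}\le9\gamma^2\sum_{l>N}(e/9)^l\le\frac{9\gamma^2}{2k\nu^2}.$$
The sum over $i\in A$ is at most $225c_0^2$, and this sum bounds the Kullback–Leibler divergence of the product laws.

In both cases, the two marginal laws of $y$ are within total variation distance $Cc_0$. The constraints $\|\mu\|_0\le s$ under $\Pi_0$ and $\|\mu\|_0\le s_0$ under $\Pi_1$ each fail with probability at most $80c_0$.

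*Passage to model (3).* Let $\sigma_0^2$ be the conditional variance of an entry of $e$ given $\varepsilon$. Set $(\beta^*,\pi^*)=\sigma_0(b^*,\mu)/\sqrt{2n}$ and $\bar Z=Z/\sqrt{2n}$. The law of $(Z,D)$ does not depend on these parameters. When $\|\bar Z\|\le1$, the outcome can be generated from $y$ as
$$Y=\mathbb E(e\mid\varepsilon)+\sigma_0\big\{\bar Zy+(I-\bar Z\bar Z^\top)^{1/2}\xi\big\},\qquad\xi\sim N(0,I_n).$$
The standard bound $\Pr\{\|Z\|>\sqrt n+\sqrt p+v\}\le e^{-v^2/2}$ gives $\Pr\{\|\bar Z\|>1\}\le e^{-cn}$ for $n\ge25p$. So the two laws of the data are within total variation distance $Cc_0+e^{-cn}$.

Suppose that an honest sequence has $L(\mathcal C)<\sigma_0|h_j|/\sqrt2$. Consider the event $\{\sigma_0h_j/\sqrt{2n}\in\mathcal C_n\}$. Under $\Pi_1$, coverage gives it probability at least $1-\alpha-80c_0-o(1)$. Under $\Pi_0$, a short set containing $0$ excludes this point, so the probability is at most $2\alpha+80c_0+o(1)$. Since $\alpha<1/3$, this contradicts the total variation bound for small $c_0$.

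The same argument proves Remark 1 after shrinking $h$, if necessary, so that $\|\beta^*\|\le1$. ∎

The proof of Proposition 2 rests on a deterministic lemma. For the quantities in (7), write $\Lambda^2=\sum_i\omega_i^2e^{2\omega_i^2}$.

**Lemma B1.** *For every $Q>0$ there are $K_1$ and $K$ with the following property. If $\Upsilon$ is $c_1$-spread and $t=\Upsilon h$ with $\|h\|\ge K\rho$, then $G\ge Q\Lambda$. If also $k\nu^2\ge K_1$, then $G^2\ge c(k\nu^2)^{1/3}\Lambda^2$.*

**Proof.** Let $S_m$ be the sum of the $m$ smallest $|t_i|$. By (5),
$$|t|_{(m)}\ge S_m/m\ge c_1K\tau\,\delta_m/\delta_k\qquad(m\ge d).\tag{B3}$$
By (P1) and (P2),
$$\delta_m\ge\delta_k\,e^{c/\nu}\,m/(2k)\qquad(m>2k).\tag{B4}$$

*Case 1: $k\nu^2\ge K_1$.* Take $K_1\ge2d$, and put $k_1=k-\lfloor k\nu/2\rfloor\ge k/2\ge d$. By (P2), $\delta_{k_1}\ge c\delta_k$. Then (P2) and (B4) give $\delta_{k_1+j}\ge c\delta_kj/(k\nu)$ for all $j\ge1$. Since $\tau/\nu=x/(2\pi)$, for large $K$ the bound (B3) yields
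$$|t|_{(k_1+j)}\ge\frac{S_{k_1+j}}{k_1+j}\ge\frac{2xj}{k}.$$
In particular $S_{k_1+j}\ge xj$. Therefore
$$\sum_i(1-|t_i|/x)_+=\max_{0\le m\le p}(m-S_m/x)\le k_1,$$
and $G\ge\lfloor k\nu/2\rfloor\ge k\nu/4$.

The same bound on the order statistics gives
$$\sum_i\omega_i^2\le(\pi/x)^2\Big[k_1+\sum_{j\ge1}\min\{1,k^2/j^2\}\Big]\le3k(\pi/x)^2 .$$
Here $(\pi/x)^2=\frac14\log(1+k\nu^2)$, so $e^{2\omega_i^2}\le(1+k\nu^2)^{1/2}$. Hence
$$\frac{G^2}{\Lambda^2}\ge\frac{k\nu^2}{12(1+k\nu^2)^{1/2}\log(1+k\nu^2)}\ge c(k\nu^2)^{1/3}.$$
Fix $K_1$ so that the right-hand side is at least $Q^2$.

*Case 2: $k\nu^2<K_1$.* Constants may now depend on $K_1$, but not on $K$. By (P2) and (B4), $\delta_{k+j}\ge c\delta_k\{1+j/(k\nu)\}$ for $j\ge0$. Using $\tau\ge k^{-1/2}$ and $k\nu\le\sqrt{K_1k}$ in (B3), we obtain
$$S_{k+j}\ge cK(\sqrt k+j).$$
If $x=|t|_{(k)}$, then $G=S_k/x$. Otherwise $x=\pi>|t|_{(k)}$, and $G=S_{k+j}/\pi-j$ for some $j\ge0$. For large $K$, both possibilities give
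$$G\ge\max\{1,\ cK\sqrt k/x\}.$$

By (B3), (B4) and $k\le K_1\nu^{-2}$,
$$\sum_{m>2k}|t|_{(m)}^{-2}\le Ck^2e^{-2c/\nu}/K^2\le C/K^2 .$$
All $|\omega_i|\le1$, so $\Lambda^2\le C(k/x^2+K^{-2})\le CG^2/K^2$. It remains to take $K$ large. ∎

**Proof of Proposition 2.** The event $\max_i|y_i'-\theta_i|\le\lambda$ has probability at least $1-2p^{-5/4}$, and we work on it. The valid set $V=\{i:\mu_i=0\}$ then lies in $A(b^*)$, so $b^*\in\mathcal B$.

This proves coverage whenever $\mathcal B$ is reported. If $\Upsilon$ is spread and $\mathcal B$ is reported, then $k\le\log^4p$ and ${\rm Len}(\mathcal B)\le p^{3/4}\le pk^{-3/2}\le\rho$. It remains to treat the cases in which a list is formed.

*The list contains a good candidate.* We show that, outside a further event of probability $\alpha/8$, some $b^\circ\in\mathcal L$ satisfies $\|b^\circ-b^*\|\le C_1/\sqrt p$.

If $k>\log^4p$, this holds by construction. Moreover, any two points of $\mathcal B$ share at least $p-2s_0\ge d$ voters. So ${\rm Len}(\mathcal B)\le C\lambda p^d$ by (B2), and $|\mathcal L|\le p^C$.

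Otherwise write $A_1=A(b^1)$, $A_2=A(b^2)$ and $r=C\lambda p^{1/4}$, with $C$ large. By (B1), $|A_1\cap A_2|\le r$. Each of $A_1,A_2,V$ has more than $p/2$ elements. Hence $V$ meets one of the first two sets, say $A_1$, in at least $p/5$ rows.

Now (B1) gives $\|b^*-b^1\|\le C\lambda$. It follows that $\|b^*-b^2\|\ge p^{3/4}/2$, and so $|V\cap A_2|\le r$. Thus each of $V$ and $A_1$ differs from the complement of $A_2$ in at most $2r$ elements, and $|V\triangle A_1|\le4r$.

On $V\cup A_1$ we have $|y_i'-a_i^\top b^*|\le C\lambda$. Therefore
$$\Big\|\sum_{i\in A_1}a_i(y_i'-a_i^\top b^*)\Big\|\le\Big\|\sum_{i\in V}a_i(y_i'-\theta_i)\Big\|+C\lambda r .$$
The set $V$ is nonrandom. By Chebyshev's inequality, the right-hand side is at most $C\sqrt p$ with probability at least $1-\alpha/8$. By (B2), the least squares fit over $A_1$ is the required $b^\circ$. This fixes $C_1\ge1$.

*The contests are correct.* Condition on $y'$, and consider a pair $(b,b')$ in Step 2. Since $y''\sim N(\theta,2I)$, the mean of $F$ is
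$$\bar F(\theta)=\sum_ig_i(\theta_i-a_i^\top b),\qquad g_i(v)=\tfrac12\big[\sin\{\omega_i(v-t_i/2)\}+\psi_i\big],$$
where $\psi_i=\sin(\omega_it_i/2)\ge\min\{1,|t_i|/x\}$. We have $g_i(0)=0$, $g_i(t_i)=\psi_i$ and $\psi_i-1\le g_i\le1$. Hence
$$\bar F(\Upsilon b+\mu)\le s_0\ \text{ if }\|\mu\|_0\le s_0,\qquad\bar F(\Upsilon b'+\mu)\ge\sum_i\psi_i-s\ge s_0+G\ \text{ if }\|\mu\|_0\le s.\tag{B5}$$

Both $F$, as a function of $y''$, and $\bar F$ are $\Lambda/2$-Lipschitz. Apply Lemma B1 with $Q\ge2C_1/c_1$. Replacing $\theta$ by $\Upsilon b^\circ+\mu$ then changes $\bar F$ by at most $C_1\Lambda/(2c_1)\le G/4$. By Gaussian concentration, $F$ deviates from its mean by $G/4$ in a given direction with probability at most $\exp\{-G^2/(16\Lambda^2)\}$.

By (B5), this quantity bounds the probability that a given candidate eliminates $b^\circ$. When $\|\mu\|_0\le s$, it also bounds the probability that $b^\circ$ fails to eliminate a given candidate at distance at least $K\rho$.

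For a list of two candidates, the total error probability is at most $\alpha/8$ when $Q$ is large. For $k>\log^4p$ we have $\nu=1$, and Lemma B1 bounds the total by $p^C\exp(-c\log^{4/3}p)\le\alpha/8$.

Outside these events, $b^\circ$ survives, which proves (a). Under the conditions of (b), every survivor is also within $K\rho$ of $b^\circ$. Since $\rho\ge\tau\ge p^{-1/2}$, we get ${\rm Len}(\mathcal R)\le2(K+C_1)\rho$. ∎

**Proof of Theorem 1.** Apply Lemmas 1 and 2 with $\eta/2$ in place of $\eta$.

*Lower bound.* Let $m=k+2\lfloor k\nu/8\rfloor$. By (P2), $\delta_m\le C\delta_k$. If $m\le p/10$, apply Proposition 1 to the vector given by Lemma 2, with $E$ the whole sphere. Otherwise $\delta_k\ge c$, and we apply it to the first coordinate vector with $x=1$. In both cases $L_1^*\ge c\rho$.

*Upper bound.* Run the procedure of Section 3.2 with spread constant $c_1/2$. Fix any $\Upsilon$ in general position and any $\Omega$. All stochastic orders below are uniform over $\Theta(s_0)$.

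The criterion defining $\widetilde\beta$ is $O_p(n^{-1/2})$ at $\beta^*$, and hence also at $\widetilde\beta$. The $p-s_0$ best-fitting rows at $\widetilde\beta$ include $d$ valid IVs. General position therefore gives $\widetilde\beta-\beta^*=O_p(n^{-1/2})$.

Given the first half of the sample and $Z$, the vector $y$ is Gaussian with covariance $I+o_p(1)$ and mean $\Upsilon b^*+\mu$, where
$$b^*=\sqrt{n'}(\beta^*-\widetilde\beta)/\widetilde\sigma=O_p(1),\qquad\mu=\sqrt{n'}\,\pi^*/\widetilde\sigma .$$
Since $(\widetilde\Upsilon-\Upsilon)b^*=o_p(1)$, this law is within total variation distance $o_p(1)$ of $N(\widetilde\Upsilon b^*+\mu,I)$. Proposition 2(a) now shows that the interval is honest.

If $\Upsilon$ is $c_1$-spread, then with probability tending to one $\widetilde\Upsilon$ is $c_1/2$-spread and $\widetilde\sigma\le C$. Proposition 2(b) then bounds the length constant by $C\rho$. This argument applies to either profile and to every coordinate. ∎

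**Proof of Theorem 2.** Take $\nu=1$, $m=k+2\lfloor k/8\rfloor$ and $x=\min\{1,2m/p\}$. Fix two coordinates, and let $u$ be uniform on the unit circle in their plane.

If $x<1$, then $\Pr\{|a_i^\top u|\le x\}\ge(2/\pi)\arcsin x\ge m/p$. If $x=1$, this probability is one. So some $u$ satisfies $|a_i^\top u|\le x$ for at least $m$ rows. One of its two coordinates has modulus at least $1/\sqrt2$, and Proposition 1 gives the stated bound for that coordinate. Since the pair was arbitrary, the bound fails for at most one $j$.

For the equally spaced rows and any unit vector $u$,
$$|\Upsilon u|_{(l)}\ge\sin\{(l-1)\pi/(2p)\}\ge(l-1)/p .$$
The $m$ smallest entries therefore sum to at least $m^2/(4p)$ for $m\ge2$. So $\Upsilon$ is $1/4$-spread for profile (E), and the upper bound in the proof of Theorem 1 applies. ∎

### B.3 Proof of Theorem 3

We use Lemma 1 once and Lemma 2 at most twice, each with $\eta/3$ in place of $\eta$. In particular, $\Upsilon$ is $c_1$-spread.

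*Upper bound.* With probability at least $1-\alpha_0-o(1)$, uniformly over $\Theta(s)$, every valid IV satisfies
$$|\widehat\Gamma_i-\widehat a_i^\top\beta^*|\le Cz/\sqrt n .$$
With probability tending to one, $\widehat\Upsilon$ is $c_1/2$-spread, $\|\widehat\Omega\|\le C$, and the $o_p(1)$ terms in (A1) and (A3) are as small as we wish. We work on these events and take $M$ so large that $\varrho\le0.9z$.

Let $V$ be a retained set selected by $H$. Then $|T_i^H|\le2z$ on $V\setminus H$. By (A3) and (B2),
$$|\widehat\Gamma_i-\widehat a_i^\top\widehat\beta^H|\le Czp^d\,\widehat\sigma_H/\sqrt n\qquad(i\in V).$$
The set $V$ contains at least $k$ valid IVs. Applying (5) to $k$ of them gives
$$\|\widehat\beta^H-\beta^*\|\le\frac{Czp^d(1+\widehat\sigma_H)}{\delta_k\sqrt n}.$$
By (A2), $\widehat\sigma_H\le C(1+\|\widehat\beta^H-\beta^*\|)$. For large $n$, these two inequalities force $\widehat\sigma_H\le C$. Hence each of the at most $s$ invalid members of $V$ satisfies
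$$|\widehat\Gamma_i-\widehat a_i^\top\beta^*|\le\frac{Czp^d}{\delta_k\sqrt n}.$$

By (B2), the matrix multiplying $\widehat\Gamma_V$ in (A1) has columns of norm at most $C/p$. Therefore
$$\sqrt n\,\|\widehat\beta^V-\beta^*\|\le Cz+Czsp^{d-1}/\delta_k .$$
For large $n$, (A2) also gives $\widehat\sigma_V\le C$, so the standard error is at most $C/\sqrt n$. These bounds hold for all retained sets at once. Since $\alpha_0<\alpha$, we conclude that $L({\rm SCI})\le Czsp^{d-1}/\delta_k$.

*Lower bound.* Call $V$ *eligible* if $|V|\ge p-s_0$ and some $d$-subset $H\subset V$ has $|T_i^H|<1.1z$ for all $i\in V\setminus H$. Given the data, and for small $\varrho$, a single draw is kept and selects exactly this $V$ with probability at least a constant times $\varrho^p$. That constant does not depend on $M$, and $M\varrho^p\to\infty$. So every eligible set is retained with probability tending to one as $M\to\infty$.

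Take $\beta^*=0$ and $\pi^*=\sigma\mu/\sqrt n$, where $\sigma^2=\Omega_{11}$ and $\mu$ is supported on a set $\mathcal I$ of size $s$. Then $\sqrt n\,\widehat\Gamma/\sigma$ converges in law to $y\sim N(\mu,I_p)$. Jointly with this,
$$T_i^H\to\frac{y_i-a_i^\top\Upsilon_H^{-1}y_H}{w_i^H},\qquad\frac{\sqrt n\,\widehat\beta^V}{\sigma}\to(\Upsilon_V^\top\Upsilon_V)^{-1}\Upsilon_V^\top y_V .$$
The first limit has unit variance. By a union bound, a set $V$ with $|V|\ge p-s_0$ is eligible with limiting probability at least $1-\alpha_0$, provided that some $d$-subset $H\subset V$ satisfies
$$|\mu_i-a_i^\top\Upsilon_H^{-1}\mu_H|\le0.1\,z\,w_i^H\qquad(i\in V\setminus H).\tag{B6}$$

The complement of $\mathcal I$ satisfies (B6), and its TSLS limit has mean zero. We will construct $\mu$ and a second set $V$, of size at least $p-s_0$, that satisfies (B6) and
$$\big|[(\Upsilon_V^\top\Upsilon_V)^{-1}\Upsilon_V^\top\mu_V]_1\big|\ge czsp^{d-1}/\delta_k.\tag{B7}$$
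This suffices. Both TSLS limits have variance $O(1/p)$ by (B2), and the SCI contains both estimates when both sets are retained. So, for a smaller $c$, the event $\sqrt n\,{\rm Len}({\rm SCI})\le czsp^{d-1}/\delta_k$ has limiting probability at most $2\alpha_0+C/p<1-\alpha$.

By Lemma 2 with $m=d$, the first $\lfloor p/2\rfloor$ rows contain a $d$-subset $H$ with $\|\Upsilon_Hv\|\le Cp^{-d}$ for some unit vector $v$. Since $a_i^\top v=(\Upsilon_H^{-\top}a_i)^\top\Upsilon_Hv$, we have
$$w_i^H\ge c\,p^d\,|a_i^\top v|.\tag{B8}$$
We distinguish two cases, using a small constant $c_2\le1/10$.

*Case 1: $k\le c_2p$.* Condition on the first $\lfloor p/2\rfloor$ rows. For small $c$, the set $E=\{v':|v'^\top v|\ge c\}$ has probability at least $1/2$. Apply Lemma 2 to the remaining rows. It gives a $k$-set $T$ disjoint from $H$ and a unit vector $u$ with $|u_1|\ge c$, such that $|a_i^\top v|\ge c$ and $|a_i^\top u|\le C\delta_k$ on $T$.

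Here $s\ge p/2-k\ge d$, so we can choose $\mathcal I\supset H$ of size $s$ and disjoint from $T$. Put
$$V=\mathcal I\cup T,\qquad h=c_3zp^du/\delta_k,\qquad\mu_i=a_i^\top h\quad(i\in\mathcal I).$$
Then $|V|=p-s_0$. The left-hand side of (B6) is zero on $\mathcal I\setminus H$ and at most $Cc_3zp^d$ on $T$. By (B8), condition (B6) holds for small $c_3$. Moreover,
$$(\Upsilon_V^\top\Upsilon_V)^{-1}\Upsilon_V^\top\mu_V=h-(\Upsilon_V^\top\Upsilon_V)^{-1}\Upsilon_T^\top\Upsilon_Th .$$
The last term has norm at most $Ck\|h\|/p$, which is at most $|h_1|/2$ for small $c_2$. Since $s\le p$, this proves (B7).

*Case 2: $k>c_2p$.* Now $\delta_k\ge c$. Let $g$ be the first column of $(\Upsilon^\top\Upsilon)^{-1}$, so that $\|g\|\ge1/p$. By (B1), for small $c$, at least $p/2$ rows satisfy both $|a_i^\top v|\ge c$ and $|a_i^\top g|\ge c/p$. For large $p$, none of these rows lies in $H$.

Let $\mathcal I$ consist of $s$ such rows, let $V$ contain all IVs, and put
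$$\mu_i=c_3zp^d\,{\rm sgn}(a_i^\top g)\qquad(i\in\mathcal I).$$
Since $\mu_H=0$, (B8) gives (B6) for small $c_3$. The left-hand side of (B7) equals $\sum_{i\in\mathcal I}\mu_i\,a_i^\top g\ge czsp^{d-1}$. This proves (B7) and completes the proof. ∎
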